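# A Quantitative Representation Theory for Ranking Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many terms are needed to represent an exchangeable listwise ranking function as a sum of products of pairwise kernels. Pareek and Ravikumar introduced this representation. For continuous features they established it for three objects, or under an infinite exchangeability hypothesis, and gave no rate. We show that for lists of $m\ge3$ objects with features in $[0,1]^d$ and scores of smoothness $s>0$, the best worst-case error with $T$ terms has the exact order $[(m-2)(T^{1/(m-2)}-1)]^{-s/d}$, with constants independent of both $m$ and $T$. In particular, $\exp(O(\varepsilon^{-d/s}))$ terms give accuracy $\varepsilon$ however long the list is. The upper bound uses continuous positive kernels. The lower bound allows arbitrary kernels, and holds even if only the order of the objects has to be recovered. The proofs use tensor decomposition, multiscale sampling and the counting of sign patterns.

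## 1 Introduction

A ranking function receives a list of objects and returns a score for each, and sorting the scores orders the list. In search, recommendation and summarization, the value of an object often depends on its competitors: a document is worth less when a near duplicate is also present. Such tasks call for *listwise* functions. Since the order of presentation carries no information, these functions should also be *exchangeable*: permuting the input should permute the scores.

Pareek and Ravikumar [11] proposed to represent all such functions through pairwise kernels,

$$f_i(\mathbf x)=\sum_t b_t(x_i)\prod_{j\ne i}g_t(x_i,x_j),\tag{1}$$

where we have made the coefficient $b_t$ explicit. They derived (1) for finite feature sets and for square integrable scores on three objects, and an integral version for nonnegative, infinitely exchangeable scores. They left open the general continuous case, along with questions of rank and best approximation.

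The existence of a series (1) turns out to be a soft fact (Proposition 3.4). A learning method, however, must stop after some number $T$ of terms, and lists are often long. What matters is therefore the joint dependence of the error on $T$ and on the list length $m$.

Our main contribution is to determine this dependence. For scores of smoothness $s$ and features in $[0,1]^d$, the optimal uniform error is

$$\asymp\ \Big[(m-2)\big(T^{1/(m-2)}-1\big)\Big]^{-s/d}\qquad\text{for all }m\ge3,\ T\ge2,\tag{2}$$

with constants free of $m$ and $T$. The error behaves as $(\log T)^{-s/d}$ until $\log T$ reaches $m-2$, and as $m^{-s/d}T^{-s/(d(m-2))}$ afterwards.

Several earlier works bear on parts of (2). Han et al. [6] approximate symmetric functions of $n$ objects with bounded gradient, using about $2^n\delta^{-nd}/n!$ products on a fine grid of mesh $\delta$. Bazarkhanov and Temlyakov [3] and Malykhin [9] give upper and lower bounds for sums of products in a fixed number of variables. For Hölder functionals of a measure, subsampling gives approximations that do not depend on the list length [12]. To our knowledge, no earlier result gives the exact order uniformly in $m$, or the bound $\exp(O(\varepsilon^{-d/s}))$ for all $s$ and $d$. Appendix A compares these works with ours and identifies the ideas we borrow.

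We first treat short lists by a tensor decomposition. We then treat long lists, which need the main new construction, and finally prove the matching lower bound.

## 2 Problem Setup

Features lie in $\mathcal X=[0,1]^d$, and $|\cdot|$ is the maximum norm on $\mathbb R^d$. A list has $m\ge3$ objects, and $n=m-1$. By [11, Theorem 3.2], a ranking function $f:\mathcal X^m\to\mathbb R^m$ is exchangeable precisely when

$$f_i(\mathbf x)=h(x_i,\mathbf x_{\setminus i})$$

for a *score function* $h(x,\mathbf y)$ that is symmetric in the *context* $\mathbf y\in\mathcal X^n$.

**Definition 2.1 ($T$-term ranking function)** *A ranking function has $T$ terms if it has the form (1) with $1\le t\le T$, for arbitrary real functions $b_t,g_t$. It is regular if all $b_t,g_t$ are continuous and all $g_t$ are strictly positive.*

The factor $|b_t|^{1/n}$ can be absorbed into $g_t$, and so can the sign of $b_t$ when $n$ is odd. For even $n$ the signs are necessary, since without them (1) is nonnegative whenever all context objects coincide.

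To compare different list lengths we normalize distances between contexts:

$$\|\mathbf v\|_p=\Big(\frac1n\sum_{j=1}^n|v_j|^p\Big)^{1/p}.$$

Derivatives are measured as multilinear forms in this norm. Throughout, we fix

$$s>0,\qquad r=\lceil s\rceil-1,\qquad \lceil s\rceil\le p<\infty,\qquad \kappa=\tbinom{r+d}{d}.$$

The letters $c,C$ denote positive constants depending only on $d,s,p$.

**Definition 2.2 (Smooth ranking function)** *Let $\mathcal B_n$ be the set of symmetric, $r$ times continuously differentiable $F:\mathcal X^n\to\mathbb R$ with*

$$\|D^lF(\mathbf y)\|\le1\quad(0\le l\le r),\qquad \|D^rF(\mathbf y)-D^rF(\mathbf y')\|\le\|\mathbf y-\mathbf y'\|_p^{s-r}.$$

*A score function $h$, and its ranking function, are $s$-smooth if $h$ is continuous and $h(x,\cdot)\in\mathcal B_n$ for every $x$.*

For fixed $n$ this is ordinary Hölder smoothness, up to scaling. For $s\le1$ it is Hölder continuity in the $p$-Wasserstein distance between empirical measures. The condition $p\ge\lceil s\rceil$ ensures, by Hölder's inequality, that a smooth function of finitely many smooth averages $\frac1n\sum_j\phi(x,y_j)$ qualifies after a scaling independent of $n$.

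Let $\mathcal T_{\mathbf u}F$ be the Taylor polynomial of degree $r$ at $\mathbf u$. Every $F\in\mathcal B_n$ satisfies

$$|F(\mathbf y)-\mathcal T_{\mathbf u}F(\mathbf y)|\le\|\mathbf y-\mathbf u\|_p^s,\qquad |F(\mathbf y)-F(\mathbf u)|\le\|\mathbf y-\mathbf u\|_p^{\min(1,s)}.\tag{3}$$

Distances between functions are uniform distances unless stated otherwise.

## 3 Representation theory

Our main result is the following.

**Theorem 3.1 (Optimal product decomposition)** *Let $m\ge3$, $T\ge2$ and $\Lambda=(m-2)(T^{1/(m-2)}-1)$.*

*(a) Every $s$-smooth ranking function $f$ has a regular $T$-term approximation $\hat f$ with*

$$\max_i\sup_{\mathbf x}|f_i(\mathbf x)-\hat f_i(\mathbf x)|\le C\Lambda^{-s/d}.$$

*(b) There are an $s$-smooth $f$ and a nonempty finite set of lists, on each of which $|f_1-f_2|\ge c\Lambda^{-s/d}$, with the following property. Every $T$-term ranking function ties or misorders objects 1 and 2 on at least a quarter of these lists.*

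A tie or a wrong order forces a score error of at least half the gap, so the two parts give (2).

### 3.1 The Short List Case: Tensor Decomposition

Let $Z$ be a compact metric space. For $g\in C(Z)$, define functions on $Z^n$ by

$$g^{\otimes n}(\mathbf z)=\prod_jg(z_j),\qquad \bar g(\mathbf z)=\frac1n\sum_jg(z_j).$$

For a subspace $V\subset C(Z)$, let $\operatorname{Sym}^nV$ consist of the symmetric functions in $V^{\otimes n}$. We recall the polarization identity: for any $g_0,\phi_1,\dots,\phi_n$,

$$\operatorname{sym}(\phi_1,\dots,\phi_n):=\sum_{\sigma\in\mathcal S_n}\phi_{\sigma(1)}\otimes\dots\otimes\phi_{\sigma(n)}=\sum_{I\subset\{1,\dots,n\}}(-1)^{n-|I|}\Big(g_0+\sum_{i\in I}\phi_i\Big)^{\otimes n}.\tag{4}$$

Indeed, on expanding the right side, every product that omits some $\phi_i$ cancels. Taking $g_0$ to be a large constant makes every function in parentheses positive.

**Definition 3.2 (Cost)** *A finite-dimensional space $W\subset C(Z^n)$ has cost at most $T$ if the following holds. For each finite subset of $W$ and each $\eta>0$, there are positive $g_1,\dots,g_T\in C(Z)$ such that every member of the subset is within $\eta$ of $\operatorname{span}\{g_t^{\otimes n}\}$.*

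By linearity, it suffices to check this on a finite spanning set.

**Lemma 3.3 (Rules for costs)**

1. *$\operatorname{cost}(W+W')\le\operatorname{cost}W+\operatorname{cost}W'$. The span $WW'$ of pointwise products has cost at most $\operatorname{cost}W\cdot\operatorname{cost}W'$.*
2. *For $\phi\in C(Z)$ and an integer $k\ge0$, the span of $\bar\phi^{\,k}$ has cost at most $k+1$.*
3. *If $V$ contains the constants, then $\operatorname{cost}(\operatorname{Sym}^nV)\le(n+1)^{\dim V}$.*
4. *Suppose that every $F\in\mathcal B_n$ is within $\eta>0$ of $W\subset C(\mathcal X^n)$. Then every $s$-smooth $h$ is within $2\eta$ of a continuous map $x\mapsto w_x\in W$. If $\operatorname{cost}W\le T$, then $h$ is within $3\eta$ of a regular sum $\sum_{t\le T}b_t(x)g_t^{\otimes n}(\mathbf y)$.*

**Proof** The sum rule is immediate, and the product rule follows from $g^{\otimes n}\tilde g^{\otimes n}=(g\tilde g)^{\otimes n}$.

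For 2, the function $((e^{\tau\bar\phi}-1)/\tau)^k$ tends uniformly to $\bar\phi^{\,k}$ as $\tau\to0$. It is a combination of the powers $(e^{l\tau\phi/n})^{\otimes n}$, $0\le l\le k$.

For 3, identity (4) shows that powers of positive elements of $V$ span $\operatorname{Sym}^nV$. A basis chosen among them has $\binom{n+\dim V-1}{n}\le(n+1)^{\dim V}$ elements.

For 4, uniform continuity gives a finite continuous partition of unity $\{\rho_k\}$ and points $x_k$ such that $\sum_k\rho_k(x)h(x_k,\cdot)$ is within $\eta$ of $h$. Replace each $h(x_k,\cdot)$ by an element of $W$ within $\eta$ of it. For the last assertion, apply Definition 3.2 to these elements. ∎

Polarization already yields the qualitative representation. We record the routine argument for completeness.

**Proposition 3.4 (Exact product decomposition)** *For every $m$, every continuous exchangeable ranking function on a compact feature set in $\mathbb R^d$ is a uniformly convergent series (1) with regular terms. For square integrable functions the same holds with convergence in $L^2$.*

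**Proof** Polynomials symmetric in the context are dense in either norm, and each is a finite regular sum by (4). Hence $h=\sum_kP_k$ for finite regular sums $P_k$ with $\|P_k\|\to0$. Let $A_k$ be the sum of the norms of the terms of $P_k$, and choose an integer $R_k>kA_k$. List the terms of $P_k/R_k$ in order, $R_k$ times over. Every partial sum within this group has norm at most $\|P_k\|+1/k$, so the concatenated series converges to $h$. ∎

For rates we use random rounding. Divide $\mathcal X$ into $M^d$ cubes of side $1/M$, and let $\Gamma$ be the set of their centers. Fix a continuous partition of unity $\{\pi_\gamma\}_{\gamma\in\Gamma}$ with $\pi_\gamma(y)=0$ whenever $|y-\gamma|>1/M$. The *rounding* of $\mathbf y$ is the random vector $\mathbf a\in\Gamma^n$ with independent entries and $\Pr(a_j=\gamma)=\pi_\gamma(y_j)$. It satisfies $\|\mathbf y-\mathbf a\|_p\le1/M$.

**Proposition 3.5 (Product decomposition for short lists)** *For each integer $M\ge1$, every $s$-smooth ranking function is within $2M^{-s}$ of a regular one whose number of terms is at most*

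$$\Big[4e\Big(1+\frac{\kappa M^d}{n-1}\Big)\Big]^{n-1}.$$

**Proof** Let $V$ be spanned by the products of the $\pi_\gamma$ with monomials of degree at most $r$. Let $\phi_1,\dots,\phi_D$ be a basis, so $D\le\kappa M^d$. For $F\in\mathcal B_n$, the function

$$\mathbb E\,\mathcal T_{\mathbf a}F(\mathbf y)=\sum_{\mathbf a\in\Gamma^n}\mathcal T_{\mathbf a}F(\mathbf y)\prod_j\pi_{a_j}(y_j)$$

lies in $\operatorname{Sym}^nV$, and is within $M^{-s}$ of $F$ by (3). By Lemma 3.3(4), $h$ is within $2M^{-s}$ of a combination of the functions $\operatorname{sym}(\phi_{i_1},\dots,\phi_{i_n})$, $i_1\le\dots\le i_n$, with coefficients continuous in $x$. Summing over $i_n$ first writes this combination as

$$\sum_{i_1\le\dots\le i_{n-1}}\operatorname{sym}\big(\phi_{i_1},\dots,\phi_{i_{n-1}},\psi_{i_1\dots i_{n-1}}(x,\cdot)\big)$$

with continuous $\psi$. By (4) it has $2^n\binom{D+n-2}{n-1}$ regular terms. Finally, use $2^n\le4^{n-1}$ and $\binom ab\le(ea/b)^b$. ∎

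### 3.2 The Long List Case

Put $N=M^d$. When $n$ is much larger than $N$, the space $\operatorname{Sym}^nV$ above has dimension $\exp(\Theta(N\log(n/N)))$. We need to remove this logarithm while keeping accuracy of order $s$.

#### 3.2.1 Argument via Multiscale Sketches

We summarize the rounded context by a random sketch that has only $e^{CN}$ possible values. The sketch selects a nearby reference context, at which we take a Taylor expansion.

The difficulty is that the expansion requires a matching between the context and the reference, and this matching depends on the whole context. We resolve it by cutting the grid into about $\sqrt N$ blocks and giving the reference exactly the right number of objects in each block. The matching then splits over the blocks. A Taylor monomial involves at most $r$ blocks, so it is a symmetric tensor over a space of dimension only $O(\sqrt N)$. This gives the following result (proof in Appendix B).

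**Proposition 3.6 (Sketched Taylor expansion)** *Let $J,n\ge1$ and $N=2^{Jd}$. There is a space $W\subset C(\mathcal X^n)$ of cost at most $\exp(CN+C\sqrt N\log(n+1))$ such that every $F\in\mathcal B_n$ is within $C2^{-Js}$ of $W$.*

#### 3.2.2 Argument via Subsampling

The remaining dependence on $n$ is harmless when $n$ is polynomial in $N$. Subsampling reduces every context to such a length.

**Theorem 3.7 (Product decomposition for lists of any length)** *Proposition 3.6 holds with cost at most $e^{CN}$, for every $n$.*

**Proof** Put $Q=2^{J\lceil s\rceil}$ and $k=Q^{d+2\lceil p\rceil}$. If $n\le k^2$, then $\log(n+1)\le CJ\le C\sqrt N$ and Proposition 3.6 suffices.

Suppose $n>k^2$. Let $\iota:\mathcal X^k\to\mathcal X^n$ repeat each entry $\lfloor n/k\rfloor$ times and fill the remaining places, fewer than $k$, with $0$. Its linear part has norm at most one, so $F\circ\iota\in\mathcal B_k$ for $F\in\mathcal B_n$.

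Given $\mathbf y$, let $\xi$ consist of $k$ entries of $\mathbf y$ sampled with replacement. For any partition into $K$ cells, the variance formula and Cauchy–Schwarz give, for normalized histograms,

$$\mathbb E\,\|\operatorname{hist}(\xi)-\operatorname{hist}(\mathbf y)\|_{\ell_1}\le\sqrt{K/k}.\tag{5}$$

Use the $Q^d$ cubes of side $1/Q$. The expected $\ell_1$ distance between the histograms of $\iota\xi$ and $\mathbf y$ is then at most $\sqrt{Q^d/k}+2k/n\le3Q^{-p}$. Match entries within cubes as far as possible, and match the rest arbitrarily. After this rearrangement, $\mathbb E\|\mathbf y-\iota\xi\|_p^p\le4Q^{-p}$. Symmetry, (3) and Jensen's inequality give

$$|F(\mathbf y)-\mathbb EF(\iota\xi)|\le4Q^{-\min(1,s)}\le4\cdot2^{-Js}.\tag{6}$$

Let $W_k$ be the space of Proposition 3.6 for length $k$. The operator $(\mathcal SG)(\mathbf y)=\mathbb EG(\xi)$ is a contraction, so $F$ is within $C2^{-Js}$ of $\mathcal SW_k$. Since $\mathcal S(g^{\otimes k})=\bar g^{\,k}$, Lemma 3.3(1,2) gives

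$$\operatorname{cost}(\mathcal SW_k)\le(k+1)\operatorname{cost}W_k\le e^{CN}.\qquad∎$$

### 3.3 Optimality: Sign Patterns

The lower bound uses contexts made of $q$ distinct objects, each repeated about $n/q$ times (proof in Appendix C).

**Proposition 3.8 (Lower bound for orderings)** *For every $T\ge2$ and every integer $q$ with $2\le q\le n$, the statement of Theorem 3.1(b) holds with $qT^{1/(q-1)}$ in place of $\Lambda$.*

**Proof of Theorem 3.1** Put $z=T^{1/(n-1)}$. Then $\Lambda=(n-1)(z-1)$ and $\log T\le\Lambda\le z\log T$.

(a) The zero function has error at most one, so we may assume that $\Lambda$ exceeds a large constant.

If $z\le8e$, then $\log T\ge\Lambda/(8e)$. Take the largest $J$ for which the cost bound of Theorem 3.7 is at most $T$. Then $2^{Jd}\ge c\Lambda$, and Lemma 3.3(4) gives the claim.

If $z>8e$, take the largest $M$ with $\kappa M^d\le(n-1)z/(8e)$. Then $M^d\ge c\Lambda$, and Proposition 3.5 uses at most $(4e+z/2)^{n-1}\le T$ terms.

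(b) If $z\ge e$, take $q=n$, so that $qT^{1/(q-1)}=nz\le4\Lambda$. Otherwise take $q=1+\lceil\log T\rceil\le n$, so that $qT^{1/(q-1)}\le4e\log T\le4e\Lambda$. In both cases apply Proposition 3.8. ∎

**Remarks:**

**I.** The class $\mathcal B_n$ grows with $p$, so part (a) holds for every $1\le p<\infty$.

**II.** A bound independent of the list length can fail for $p=\infty$. Let $s\le1$, and consider contexts with $k$ objects at $\mathbf 0$ and $n-k$ at $\mathbf 1$, where $k$ is even and $0<k<n$. These are at mutual distance one under every rearrangement. The alternating values $\frac12(-1)^{k/2}$ therefore extend to a member of $\mathcal B_n$. On these contexts a $T$-term score is a combination of at most $T$ positive geometric sequences in $k/2$, so it changes sign at most $T-1$ times. An error below $1/2$ thus requires $T\ge\lfloor(n-1)/2\rfloor$.

## 4 Consequences for Reranking

The reranker of [11] multiplies a base score by the exponential of a sum over the other objects. A single sum of such terms can serve all list lengths at the optimal rate. Write $\mu_{\mathbf y}$ for the empirical measure of $\mathbf y$.

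**Corollary 4.1 (One expansion for all lengths)** *Suppose that $h_n(x,\mathbf y)=H(x,\mu_{\mathbf y})$ is $s$-smooth for every $n\ge1$. For each $T\ge2$ there are continuous $b_t,\phi_t$, independent of $n$, such that for all $n,x,\mathbf y$,*

$$\Big|H(x,\mu_{\mathbf y})-\sum_{t=1}^Tb_t(x)\prod_{j=1}^ne^{\phi_t(y_j)/n}\Big|\le C(\log T)^{-s/d}.$$

*This worst-case order is optimal.*

**Proof** Fix $J$, and take $k$ as in the proof of Theorem 3.7. Repeating $\mathbf y$ does not change $\mu=\mu_{\mathbf y}$, so we may assume that $n$ is a multiple of $k$ exceeding $k^2$. Then $h_n(x,\iota\xi)=h_k(x,\xi)$. By (6), $H(x,\mu)$ is within $4\cdot2^{-Js}$ of $\int h_k(x,\cdot)\,d\mu^{\otimes k}$.

Approximate $h_k$ by Theorem 3.7 and Lemma 3.3(4). Integrating gives $e^{CN}$ terms of the form $b_t(x)(\int g_t\,d\mu)^k$. Replace each power $u^k$ by $((e^{\tau u}-1)/\tau)^k$, where $\tau$ is small and independent of $\mu$. This gives $(k+1)e^{CN}\le e^{C'N}$ terms of the required form, with error $C2^{-Js}$. Take the largest $J\ge1$ with $e^{C'N}\le T$, or the zero function if there is none.

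For optimality, the example in Appendix C depends on the context only through $\mu_{\mathbf y}$ and is $s$-smooth at every length. Use it with $n=q=1+\lceil\log T\rceil$. ∎

Here $\phi_t$ does not depend on the object being scored, so all $m$ scores can be computed with $O(mT)$ function evaluations and arithmetic operations.

## References

[1] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[2] M. Bachmayr, G. Dusson, C. Ortner, J. Thomas. Polynomial approximation of symmetric functions. arXiv:2109.14771.

[3] D. Bazarkhanov, V. Temlyakov. Nonlinear tensor product approximation of functions. arXiv:1409.1403.

[4] S. Dereich, M. Scheutzow, R. Schottstedt. Constructive quantization: approximation by empirical measures. Ann. Inst. H. Poincaré Probab. Statist., 2013.

[5] K. Do Ba, H. L. Nguyen, H. N. Nguyen, R. Rubinfeld. Sublinear time algorithms for earth mover's distance. Theory Comput. Syst., 2011.

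[6] J. Han, Y. Li, L. Lin, J. Lu, J. Zhang, L. Zhang. Universal approximation of symmetric and anti-symmetric functions. arXiv:1912.01765.

[7] S. Janson, T. Konstantopoulos, L. Yuan. On a representation theorem for finitely exchangeable random vectors. arXiv:1410.1777.

[8] B. Kloeckner. A generalization of Hausdorff dimension applied to Hilbert cubes and Wasserstein spaces. J. Topol. Anal., 2012.

[9] Yu. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. arXiv:2010.14801.

[10] H. N. Mhaskar, N. Hahm. Neural networks for functional approximation and system identification. Neural Computation, 1997.

[11] H. Pareek, P. Ravikumar. A representation theory for ranking functions. NIPS, 2014.

[12] G. Peyré. Optimal transport for machine learners. arXiv:2505.06589.

[13] J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.

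[14] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 1968.

## A Prior Work on Product Decompositions

Han et al. [6] tabulate a symmetric function on a grid and expand each symmetrized basis function into $2^n$ products. Proposition 3.5 follows their scheme, with local Taylor polynomials and one adaptive factor. Saving one variable through an adaptive factor is a standard device in multilinear approximation [3].

The counting step in our lower bound is the method of Warren [14] and of Alon, Frankl and Rödl [1], which Malykhin [9] applied to tensors and to multilinear approximation. The approximation rates in [3, 9] concern a fixed number of variables. To obtain uniformity in $m$, we construct symmetric bump functions whose derivative bounds do not depend on $m$.

The subsampling operator in Theorem 3.7 is the particle polynomial described by Peyré [12]. Combined with rounding, it already gives the order $(\log T)^{-s/d}$ when $s\le1$ and $d>2p$. Proposition 3.6 removes both restrictions. Its dyadic matching estimate is standard [4], and sampling at several resolutions appears in [5]. The blockwise Taylor expansion is, to our knowledge, new. Logarithmic rates for functionals, and the passage from polynomials to ridge functions by finite differences, are familiar from neural approximation [10]. The exponent $d$ agrees with the size of Wasserstein space found in [8].

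Other related results concern different questions. Bachmayr et al. [2] obtain rates independent of $n$ under assumptions of analytic type. Siegel et al. [13] give Hölder approximation rates for Deep Sets and transformer architectures, which apply further nonlinear networks after pooling. Signed de Finetti theorems [7] dispense with infinite exchangeability for measures, but do not give truncation rates.

## B Proof of Proposition 3.6

Use the grid $\Gamma$ with $M=2^J$. For $0\le l\le J$, let $\mathcal P_l$ be its partition by dyadic cubes of side $2^{-l}$, and put $N_l=2^{ld}$. For $\mathbf a\in\Gamma^n$, let $H_l(\mathbf a)$ be its normalized histogram on $\mathcal P_l$.

The cells at level $l_0=\lfloor J/2\rfloor$ are called *blocks*. There are at most $\sqrt N$ blocks, and each has at most $2^d\sqrt N$ points.

**Step 1: matching.** Suppose $\mathbf a,\mathbf u\in\Gamma^n$ and $H_{l_0}(\mathbf a)=H_{l_0}(\mathbf u)$. We claim that $\mathbf u$ can be rearranged so that each $u_j$ is in the block of $a_j$ and

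$$\|\mathbf a-\mathbf u\|_p^p\le\sum_{l=1}^J2^{-(l-1)p}\|H_l(\mathbf a)-H_l(\mathbf u)\|_{\ell_1}.\tag{7}$$

For $l=J,J-1,\dots,l_0$ in turn, pair as many unpaired entries as possible within each cell of $\mathcal P_l$. Pairs made at level $J$ have length zero. After level $l$, at most $n\|H_l(\mathbf a)-H_l(\mathbf u)\|_{\ell_1}$ entries remain, and pairs made at the next level have length at most $2^{-(l-1)}$. Nothing remains after level $l_0$. This proves the claim.

**Step 2: the sketch.** Put $\lambda=2^{\lceil p\rceil+1}$ and $k_l=N_l\lambda^{2(J-l)}$. Independently for $l=1,\dots,J$, sample $k_l$ entries of $\mathbf a$ with replacement, and let $\omega_l$ be their normalized histogram on $\mathcal P_l$. The sketch is $\omega=(\omega_1,\dots,\omega_J)$. Define

$$R(\mathbf a,\omega)=\sum_{l=1}^J2^{-(l-1)p}\|H_l(\mathbf a)-\omega_l\|_{\ell_1}.$$

By (5), for every $\mathbf a$,

$$\mathbb E_\omega R(\mathbf a,\omega)\le\sum_{l=1}^J2^{-(l-1)p}\lambda^{-(J-l)}\le2^{p+1}2^{-Jp}.\tag{8}$$

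Work on $Z^n$, where $Z=\Gamma\times\mathcal X$ and $z_j=(a_j,y_j)$. The probability $q_\omega(\mathbf a)$ of a sketch $\omega$ is a constant multiple of

$$\prod_l\prod_{Q\in\mathcal P_l}H_l(\mathbf a)(Q)^{k_l\omega_l(Q)}.$$

Each $H_l(\mathbf a)(Q)$ is an average $\bar\phi$ with $\phi\in C(Z)$. Lemma 3.3(1,2) and the arithmetic–geometric mean inequality therefore bound the cost of $\operatorname{span}\{q_\omega\}$, for a single $\omega$, by

$$\prod_l\prod_Q\big(1+k_l\omega_l(Q)\big)\le\prod_l(1+k_l/N_l)^{N_l}.$$

The number of possible sketches is at most $\prod_l\binom{k_l+N_l}{N_l}\le\prod_l[e(1+k_l/N_l)]^{N_l}$. The logarithms of both bounds are at most

$$CN\sum_{l=1}^J2^{-d(J-l)}(1+J-l)\le CN.$$

Hence the span $W_0$ of all the $q_\omega$ has cost at most $e^{CN}$.

**Step 3: the reference context.** For each sketch $\omega$ and each attainable block histogram $\nu$, fix a minimizer $\mathbf u^{\omega,\nu}\in\Gamma^n$ of $R(\cdot,\omega)$ subject to $H_{l_0}=\nu$.

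Given $\mathbf a$, put $\nu=H_{l_0}(\mathbf a)$. Consider the rearrangements $\mathbf u$ of $\mathbf u^{\omega,\nu}$ that place each $u_j$ in the block of $a_j$. Let $\mathcal M_\omega(\mathbf a)\subset\Gamma^n$ be the set of those that minimize $\|\mathbf a-\mathbf u\|_p^p$. By (7), the triangle inequality and the choice of $\mathbf u^{\omega,\nu}$,

$$\|\mathbf a-\mathbf u\|_p^p\le R(\mathbf a,\omega)+R(\mathbf u^{\omega,\nu},\omega)\le2R(\mathbf a,\omega)\qquad(\mathbf u\in\mathcal M_\omega(\mathbf a)).\tag{9}$$

The constraints and the objective both split over blocks. Thus $\mathcal M_\omega(\mathbf a)$ is a Cartesian product with one factor for each block $B$. Given $\omega$ and $\nu$, that factor depends only on the indexed family of entries $a_j$ that lie in $B$.

For $F\in\mathcal B_n$, define

$$G_\omega(\mathbf a,\mathbf y)=\frac1{|\mathcal M_\omega(\mathbf a)|}\sum_{\mathbf u\in\mathcal M_\omega(\mathbf a)}\mathcal T_{\mathbf u}F(\mathbf y).$$

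**Step 4: each monomial involves few blocks.** Write

$$\mathcal T_{\mathbf u}F(\mathbf y)=\sum_\beta\frac{\partial^\beta F(\mathbf u)}{\beta!}\prod_j(y_j-u_j)^{\beta_j},$$

where $\beta=(\beta_1,\dots,\beta_n)\in(\mathbb N_0^d)^n$ has total degree at most $r$. For a set $S$ of at most $r$ blocks, let $G_{\omega,S}$ be the part of $G_\omega$ coming from those $\beta$ with

$$\{\text{block of }a_j:\beta_j\ne0\}=S.$$

Then $G_\omega=\sum_SG_{\omega,S}$. Let $V_S\subset C(Z)$ be spanned by

- the functions $\mathbf 1[a\in B]$, for all blocks $B$;
- the functions $\mathbf 1[a=\gamma]\,y^\alpha$, for $\gamma$ in a block of $S$ and monomials $y^\alpha$ of degree at most $r$.

This space contains the constants, and its dimension is at most $(1+r\kappa2^d)\sqrt N$. We claim that

$$G_{\omega,S}\in\operatorname{Sym}^nV_S.\tag{10}$$

Symmetry holds because $F$ is symmetric and $\mathcal M_\omega$ commutes with permutations.

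For membership in $V_S^{\otimes n}$, fix the block of every $a_j$. This fixes $\nu$, and also the set $I$ of indices whose block belongs to $S$. Every retained $\beta$ is supported on $I$, so $\partial^\beta F(\mathbf u)$ is symmetric in $(u_j)_{j\notin I}$. These entries always form the same multiset, namely the entries of $\mathbf u^{\omega,\nu}$ outside the blocks of $S$. Each retained term therefore depends on $\mathbf u$ only through $(u_j)_{j\in I}$.

By the product structure in Step 3, the distribution of $(u_j)_{j\in I}$ depends only on $(a_j)_{j\in I}$. Consequently, once we fix $a_j$ for $j\in I$ and the block of $a_j$ for $j\notin I$, the function $G_{\omega,S}$ is a single polynomial of degree at most $r$ in $(y_j)_{j\in I}$. Multiplying by the indicators of these choices and summing proves (10).

**Step 5: conclusion.** By (10), $G=\sum_\omega q_\omega G_\omega$ lies in the space

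$$\widetilde W=W_0\cdot\sum_S\operatorname{Sym}^nV_S,$$

which does not depend on $F$. There are at most $(1+\sqrt N)^r$ sets $S$, so Lemma 3.3 gives $\operatorname{cost}\widetilde W\le e^{CN}(n+1)^{C\sqrt N}$.

Let $\mathcal E:C(Z^n)\to C(\mathcal X^n)$ average over the rounding $\mathbf a$ of $\mathbf y$. It is a contraction, and it sends $g^{\otimes n}$ to $\big(\sum_\gamma\pi_\gamma\,g(\gamma,\cdot)\big)^{\otimes n}$, preserving positivity of the factor. Hence $W=\mathcal E\widetilde W$ obeys the same cost bound.

Finally, $\mathcal EG(\mathbf y)=\mathbb E\,\mathcal T_{\mathbf u}F(\mathbf y)$, where we draw $\mathbf a$, then $\omega$, then $\mathbf u$ uniformly from $\mathcal M_\omega(\mathbf a)$. From (8), (9) and $\|\mathbf y-\mathbf a\|_p\le2^{-J}$ we get $\mathbb E\|\mathbf y-\mathbf u\|_p^p\le C2^{-Jp}$. Since $s\le p$, (3) and Jensen's inequality give $|F-\mathcal EG|\le C2^{-Js}$. ∎

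## C Proof of Proposition 3.8

We use the following result.

**Theorem C.1 (Warren [14])** *If $P\ge V$, then $P$ real polynomials of degree at most $q$ in $V$ variables realize at most $(4eqP/V)^V$ sign vectors in $\{-1,1\}^P$.*

**Step 1: test contexts.** Let $\rho=1/\lceil q^{1/d}\rceil$, and choose disjoint open cubes $R_1,\dots,R_q\subset\mathcal X$ of side $\rho$. Let $K\ge1$ be an integer, to be chosen in Step 4, and put $\delta=\rho/(2K)$.

The *core* of $R_i$ is the concentric closed cube of side $\rho/2$. Starting at its lowest corner, place in it a cubical grid $\Gamma_i$ of $K^d$ points with spacing $\delta$. In this appendix, $\Gamma=\bigcup_i\Gamma_i$ and $N=|\Gamma|=qK^d$.

Fix integers $n_i\ge\lfloor n/q\rfloor\ge n/(2q)$ with sum $n$. For $w\in\prod_i\Gamma_i$, let $\mathbf y^w$ be the context that lists $n_1$ copies of $w_1$, then $n_2$ copies of $w_2$, and so on.

**Step 2: smooth penalties.** By translating and rescaling one fixed function, choose smooth $\beta_i:\mathbb R^d\to[0,1]$ supported in $R_i$ and equal to one on its core. Put $\theta_i=\beta_i^{\lceil p\rceil}$. Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/4]$ and zero on $[1/2,\infty)$. With $\langle v\rangle=(1+\sum_kv_k^2)^{1/2}$, define

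$$u_i(\mathbf y)=\frac qn\sum_j\theta_i(y_j),\qquad U_w(\mathbf y)=\frac Kq\sum_i\eta(u_i(\mathbf y))+\frac1n\sum_{j}\sum_i\theta_i(y_j)\Big\langle\frac{y_j-w_i}\delta\Big\rangle.$$

The first term penalizes cubes that hold too few objects, and the second penalizes distance from $w$. Since $u_i(\mathbf y^w)\ge1/2$, we have $U_w(\mathbf y^w)=1$. We claim that

$$\|D^lU_w\|\le C\delta^{-l}\qquad(1\le l\le r+1).\tag{11}$$

Note that $l\le p$ and $K\rho^{-l}\le\delta^{-l}$.

Consider the second term first. On $R_i$ we have $\langle(y-w_i)/\delta\rangle\le CK$, and each derivative of $\langle\cdot\rangle$ of positive order is bounded. By Leibniz's rule, the $l$th derivative of $\sum_i\theta_i(y)\langle(y-w_i)/\delta\rangle$ has norm at most $C\delta^{-l}$. Hölder's inequality gives $\frac1n\sum_j\prod_{k\le l}|v_j^k|\le\prod_{k\le l}\|\mathbf v^k\|_p$, so this term satisfies (11).

For the first term, $\theta_i$ vanishes off $R_i$ together with its derivatives, and on $R_i$,

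$$\|D^l\theta_i\|\le C\rho^{-l}\beta_i^{\lceil p\rceil-l}\le C\rho^{-l}\theta_i^{1-l/p},$$

with the convention $0^0=1$. At a given $\mathbf y$, put $\|\mathbf v\|_{p,i}^p=\frac qn\sum_{j:\,y_j\in R_i}|v_j|^p$. Hölder's inequality yields

$$|D^lu_i[\mathbf v^1,\dots,\mathbf v^l]|\le C\rho^{-l}u_i^{1-l/p}\prod_{k\le l}\|\mathbf v^k\|_{p,i}.$$

The derivatives of $\eta$ vanish at $u_i$ unless $u_i\le1/2$. The chain rule therefore gives

$$|D^l(\eta\circ u_i)[\mathbf v^1,\dots,\mathbf v^l]|\le C\rho^{-l}\prod_{k\le l}\|\mathbf v^k\|_{p,i}.$$

The cubes are disjoint, so $\frac1q\sum_i\|\mathbf v\|_{p,i}^p\le\|\mathbf v\|_p^p$. Averaging over $i$ and applying Hölder's inequality once more bounds the $l$th derivative of the first term by $CK\rho^{-l}$. This proves (11). The argument applies to contexts of any length.

**Step 3: disjoint bumps.** Since $\langle v\rangle\ge|v|$ and $|w_i-w_i'|\le K\delta$,

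$$U_w+U_{w'}\ge\frac1q\sum_i\Big(2K\eta(u_i)+u_i\frac{|w_i-w_i'|}\delta\Big)\ge\frac1{4q}\sum_i\frac{|w_i-w_i'|}\delta.$$

For the last inequality, treat the cases $u_i\le1/4$ and $u_i>1/4$ separately. Thus $\{U_w\le2\}$ and $\{U_{w'}\le2\}$ are disjoint unless $\sum_i|w_i-w_i'|/\delta\le16q$. For a given $w$, the number of such $w'$ is at most

$$e^{16q}\Big(\sum_{v\in\mathbb Z^d}e^{-|v|}\Big)^q=:B^q,$$

where $B$ depends only on $d$. Greedy selection gives a set $\mathcal C\subset\prod_i\Gamma_i$ with $|\mathcal C|\ge(K^d/B)^q$ for which the sets $\{U_w\le2\}$ are pairwise disjoint.

Let $A$ be $\Gamma$ shifted by $\delta/2$ in the first coordinate. For $a\in A$, choose a continuous $\zeta_a:\mathcal X\to[0,1]$ with $\zeta_a(a)=1$, supported within distance $\delta/4$ of $a$. These functions have disjoint supports and vanish on $\Gamma$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For signs $\sigma\in\{-1,1\}^{A\times\mathcal C}$, set

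$$h_\sigma(x,\mathbf y)=c_0\delta^s\sum_{a\in A}\sum_{w\in\mathcal C}\sigma_{a,w}\,\zeta_a(x)\,\chi(U_w(\mathbf y)).$$

By (11) and disjointness, $\|D^l_{\mathbf y}h_\sigma\|\le Cc_0\delta^{s-l}$ for $0\le l\le r+1$. The $r$th derivatives at two contexts a distance $t$ apart consequently differ by at most

$$Cc_0\delta^{s-r}\min(1,t/\delta)\le Cc_0t^{s-r}.$$

So $h_\sigma$ is $s$-smooth for a small $c_0$ depending only on $d,s,p$. On the list $(a,\mathbf y^w)$, its ranking function has $f_1=c_0\delta^s\sigma_{a,w}$ and $f_2=0$. There are $P=N|\mathcal C|$ such lists.

**Step 4: counting.** On the list $(a,\mathbf y^w)$, a $T$-term ranking function has

$$\hat f_1=\sum_t\big[b_t(a)g_t(a,w_1)^{n_1}\big]\prod_{i\ge2}\big[g_t(a,w_i)^{n_i}\big],$$

$$\hat f_2=\sum_t\big[b_t(w_1)g_t(w_1,w_1)^{n_1-1}g_t(w_1,a)\big]\prod_{i\ge2}\big[g_t(w_1,w_i)^{n_i}\big].$$

Each bracket is determined by $t$ and an ordered pair in $A\times\Gamma$, $\Gamma\times A$ or $\Gamma\times\Gamma$. Regard the brackets as free variables. The $P$ differences $\hat f_1-\hat f_2$ are then polynomials of degree $q$ in at most $3TN^2$ variables.

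Add one further variable, the same one, to all these polynomials. A small value of it breaks every tie and preserves every nonzero sign. With dummy variables, we may take the number of variables to be $V=4TN^2$. Now choose

$$K=\Big\lceil\big(1024B^2T^{1/(q-1)}\big)^{1/d}\Big\rceil.$$

Since $q\ge2$, we have $K^{d(q-1)}\ge256q^2B^qT$. Hence $|\mathcal C|\ge256qTN$, which means that $\tau=P/V\ge64q$. It follows that $4eq\tau\le e\tau^2/16<e^{\tau/8}$. By Theorem C.1, fewer than $e^{P/8}$ sign vectors occur.

By Hoeffding's inequality, a uniformly random $\sigma$ agrees with a fixed sign vector in at least $3P/4$ places with probability at most $e^{-P/8}$. Some $\sigma$ therefore agrees with every realizable sign vector in fewer than $3P/4$ places. For this $\sigma$, every $T$-term ranking function ties or misorders objects 1 and 2 on at least a quarter of the lists.

Finally, $\delta^{-d}=(2K/\rho)^d\le CqT^{1/(q-1)}$, so the gap $c_0\delta^s$ has the required size. ∎

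## D Directions for Future Work

Theorem 3.1 counts terms and does not bound the coefficients $b_t$. The finite differences in Lemma 3.3 make them large, and it would be useful to know the optimal rate under a constraint on their size.

For $p<\lceil s\rceil$ the upper bound still holds, but we have not determined the exact order uniformly in $m$. It also remains open whether a greedy procedure such as boosting can attain the rate (2).
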